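# Optimal Adaptive Single-Loop Methods for Stochastic Riemannian Minimax Optimization under Local Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, He and Jiang (2026) proved that an adaptive single-loop method finds an $\epsilon$-stationary point of a stochastic Riemannian minimax problem with $O(\epsilon^{-6})$ stochastic gradients, and with $O(\epsilon^{-4})$ under second-order smoothness. They assume global smoothness, geodesic strong concavity, a Hadamard dual manifold and bounded stochastic gradients. We give a parameter-free single-loop method that attains the optimal rate without these assumptions. Smoothness and a Polyak–Łojasiewicz inequality are needed only on one sublevel set of the dual gap, and we prove that the iterates stay in that set with probability tending to one. The noise may be any uniformly integrable noise. The complexity is, up to constants, $\epsilon^{-2}$ times the number of samples whose mean estimates one gradient to accuracy of order $\epsilon$, and we prove a matching lower bound. This gives $O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ under variance $\sigma^2$, and the optimal rate for every unknown tail index, with no logarithmic factor. We also show that the original method of Wang, He and Jiang comes arbitrarily close to the exponent $4$ without second-order smoothness.

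## 1 Introduction

Many learning problems have variables that lie on a sphere, a Stiefel manifold or a cone of positive definite matrices. Their robust versions lead to the stochastic minimax problem

$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y} f(x,y):=\mathbb E_{\xi\sim\mathcal D}[f(x,y;\xi)],\tag{1}$$

where $\mathcal M_x,\mathcal M_y$ are complete connected Riemannian manifolds and $f$ is nonconvex in $x$. We look for methods that use no constants of the problem. When $\mathcal M_y$ is curved, the usual global constants often do not even exist, as two examples show.

### 1.1 Motivating examples

**Regularized robust maximum likelihood estimation.** Let $x$ lie on the unit sphere of $\mathbb R^{d+1}$, and let $Y$ be positive definite, with the affine-invariant metric. For $c>0$, the population version of the test problem of Wang et al. (2026) is

$$f(x,Y)=-\tfrac n2\log\det Y-\tfrac n2\,\mathbb E_a\big[((a,1)-x)^\top Y^{-1}((a,1)-x)\big]-c\,d(Y,I)^2 .\tag{2}$$

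This function is geodesically strongly concave in $Y$. However, its gradient, its Hessian and its gradient noise are unbounded. The noise can also have infinite variance when the data have no fourth moment.

**Minimizing a largest eigenvalue.** For symmetric matrices $A(x)=\mathbb E[A(x;\xi)]$, minimizing $\lambda_{\max}(A(x))$ is problem (1) with

$$f(x,y)=y^\top A(x)y,\qquad \|y\|=1 .\tag{3}$$

A Polyak–Łojasiewicz (PL) inequality holds near a simple top eigenvector, but it fails at every other eigenvector.

These failures come from the geometry. On a compact manifold, only constant functions satisfy a global PL inequality. On the hyperbolic plane, no function is globally both Lipschitz smooth and strongly concave (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). The positive definite cone contains a totally geodesic hyperbolic plane, so it has the same obstruction.

### 1.2 Related works

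The closest work is Wang et al. (2026). Their method RSAGDA is a Riemannian version of TiAda (Li et al., 2023), and its guarantees are recalled in the abstract. A strongly concave function on a Hadamard manifold has an unbounded gradient. Their hypotheses must therefore be read on a region that is assumed to contain the iterates.

In Euclidean space, the double-loop method NeAda has complexity $\tilde O(\epsilon^{-4})$ (Yang et al., 2022a). Gong et al. (2025) adapt to the noise level up to logarithms, assuming almost sure upper and lower bounds on the norm of the noise. Zhai et al. (2026) obtain $O(\epsilon^{-4})$ without tuning, under bounded variance. All three assume global smoothness and strong concavity. Variance reduction gives the exponent $3$ under mean-square smoothness of the samples (Zhai et al., 2026; Li and Huang, 2026), which is a stronger oracle assumption than ours. Gao and Liu (2026) treat generalized smoothness, and Lu and Wang (2025) treat a local Kurdyka–Łojasiewicz condition with exact gradients.

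Euclidean minimax problems whose noise has a bounded $p$-th moment are studied by Liu and Luo (2025) and Zhu et al. (2026). For minimization, the optimal exponent is $(3p-2)/(p-1)$ (Zhang et al., 2020). Normalized methods attain it when $p$ is known and give a worse exponent otherwise (Hübler et al., 2025; Liu and Zhou, 2025). The preprint arXiv:2612.48054 adapts to unknown moment orders in minimization, given a bound on the initial gap.

### 1.3 Main contributions

We propose the Riemannian adaptive-batch gradient descent ascent method (RABGDA). Its inputs are a starting point and a sample budget. Let $\omega(B)$ be the mean error of an average of $B$ stochastic gradients. With $O(T)$ samples, RABGDA reaches a gradient norm of order

$$\rho_T:=\min_{1\le B\le T}\Big\{\sqrt{B/T}+\omega(B)\Big\}\tag{4}$$

without knowing $\omega$.

Theorem 1 proves this under local assumptions, with no condition on curvature and none on the iterates. It covers both examples. Theorem 2 gives the same rate in the mean-square criterion of Wang et al. (2026). Under their first-order assumptions, it replaces $O(\epsilon^{-6})$ by $O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$. Theorem 3 shows that no algorithm improves on (4). We know of no earlier parameter-free stochastic minimax guarantee under such local assumptions or for such general noise, even in Euclidean space.

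Finally, Theorem 4 relaxes the condition $2\beta\le\alpha$ on the stepsize exponents of RSAGDA to $\beta<\alpha$, without second-order smoothness.

## 2 Preliminaries: Riemannian geometry

We use the notation of Boumal (2023). The manifold $\mathcal M=\mathcal M_x\times\mathcal M_y$ carries the product metric. We write $z=(x,y)$ and $\operatorname{grad}f=(\operatorname{grad}_xf,\operatorname{grad}_yf)$. The exponential map is $\operatorname{Exp}$, a globally defined retraction is $\operatorname{Retr}$, and $\Gamma_c$ is parallel transport along a curve $c$. Throughout, $f$ is $C^1$. The value function and the dual gap are

$$\Phi(x)=\sup_y f(x,y),\qquad D(z)=\Phi(x)-f(z).$$

**Definition 1** (Wang et al., 2026). A random point $z$ is $\epsilon$-stationary if $\mathbb E\|\operatorname{grad}_xf(z)\|^2\le\epsilon^2$ and $\mathbb E\|\operatorname{grad}_yf(z)\|^2\le\epsilon^2$.

**Assumption 1** (Value function). $\Phi$ is finite and continuous, and $\Phi^*=\inf\Phi>-\infty$.

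Fix a starting point $z_0$ and a number $R>D(z_0)$, and put $\Omega=\{z:D(z)\le R\}$. The method knows neither $R$ nor $\Omega$.

**Assumption 2** (Local smoothness and PL inequality). There are $L,\mu>0$ such that:

(a) $\|\operatorname{grad}f(c(1))-\Gamma_c\operatorname{grad}f(c(0))\|\le L\operatorname{length}(c)$ for every geodesic $c:[0,1]\to\mathcal M$ that stays within distance $1$ of $\Omega$;

(b) $\|\operatorname{grad}_yf(z)\|^2\ge2\mu D(z)$ for all $z\in\Omega$.

No concavity is required, and $f(x,\cdot)$ may have spurious local maxima outside $\Omega$.

**Assumption 3** (Retraction accuracy). There is $c_R\ge0$ such that, for $(x,y)\in\Omega$ and every tangent vector $u$ at $x$ with $\|u\|\le1$, we have $\operatorname{Retr}_x(u)=\operatorname{Exp}_x(w)$ for some $w$ with $\|w-u\|\le c_R\|u\|^2$. The same holds at $y$.

**Assumption 4** (Noise). The stochastic gradient $\operatorname{grad}f(z;\xi)$ is a measurable unbiased estimator of $\operatorname{grad}f(z)$ on $\Omega$. For independent samples $\xi_i$, the noise modulus

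$$\omega(B)=\sup_{z\in\Omega}\mathbb E\Big\|\frac1B\sum_{i=1}^B\operatorname{grad}f(z;\xi_i)-\operatorname{grad}f(z)\Big\|$$

is finite and tends to $0$ as $B\to\infty$.

The last condition holds whenever the noise is uniformly integrable over $\Omega$ (Lemma 4). We write $N(\epsilon)=\min\{B:\omega(B)\le\epsilon\}$.

Assumptions 1–6 of Wang et al. (2026) imply ours, with $L=2L_1$ and $\omega(B)\le G\sqrt{2/B}$ in their notation. Continuity of $\Phi$ follows as in the proof of the next proposition, which treats the examples.

**Proposition 1.** Let $\mathcal M_x$ be compact, let $f$ be $C^2$, and let the retractions be smooth.

(a) If $\mathcal M_y$ is a Hadamard manifold and each $f(x,\cdot)$ is geodesically $\mu$-strongly concave, then Assumptions 1–3 hold for all $z_0$ and all $R>D(z_0)$. Problem (2) satisfies Assumptions 1–4 whenever $\mathbb E\|a\|^2<\infty$.

(b) In (3), suppose the two largest eigenvalues of $A(x)$ always differ by at least $\nu$. Then Assumptions 1–3 hold for $D(z_0)<R<\nu$.

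The following constants appear only in the analysis. With $\kappa=L/\mu$, set

$$\Lambda=\max\Big\{1,\ R,\ c_R,\ 2\kappa,\ L(2+\kappa),\ \frac1{\sqrt{2\mu}},\ L\sqrt{\frac{2(1+R)}\mu},\ \frac4{R-D(z_0)}\Big\},$$

$$\eta_*=\frac1{576\Lambda^6},\qquad s=\frac1{144\Lambda^2},\qquad B_*=N(s/2).$$

## 3 Riemannian adaptive-batch gradient descent ascent

### 3.1 Algorithm design

The method has to separate the two time scales, learn the noise, and stay inside a set that it cannot observe. Algorithm 1 has one device for each task. We use the convention $0/0=0$.

> **Algorithm 1: RABGDA**
>
> **Input:** $z_0$ and an integer $T\ge1$. Set $v_0=\eta_0=T^{-1/2}$, and $h_j=2^jT^{-1/2}$ for $j=0,1,\dots$
>
> **For** $t=0,1,\dots$, while $\sum_{i<t}B_i<T$:
>
> 1. Set $B_t=T\eta_t^2$. Compute four independent means $g_t^1,\dots,g_t^4$, each of $B_t$ stochastic gradients at $z_t$.
> 2. Set $\delta_t=\|g_t^1-g_t^2\|$ and $\delta_t'=\|g_t^3-g_t^4\|$. Let $g_t=(g_t^x,g_t^y)$ be $g_t^1$ if $\delta_t\le\delta_t'$, and $g_t^3$ otherwise.
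> 3. With $\gamma_t=\sqrt{\eta_t\min\{\|g_t^y\|,1\}}$, set
> $$z_t^+=\Big(\operatorname{Retr}_{x_t}\big(-\eta_t\,g_t^x/\|g_t^x\|\big),\ \operatorname{Retr}_{y_t}\big(\gamma_t\,g_t^y/\|g_t^y\|\big)\Big).$$
> 4. With $\chi_t=\min\{\delta_t,\delta_t',1\}^2$, set $v_{t+1}=v_t+\eta_t^2\delta_t+\eta_t\chi_t$.
> 5. Let $\eta_{t+1}$ be the largest $h_j\le\min\{v_{t+1},1\}$.
> 6. Set $z_{t+1}=z_t^+$. In the *restarted variant*, set $z_{t+1}=z_0$ instead if $\eta_{t+1}>\eta_t$.
>
> **Output:** after the $K$ iterations performed, $\hat z=z_t$, where $t<K$ is drawn with probability proportional to $B_t$.

Each $B_t$ is a power of $4$ and is at most $T$. Hence

$$1\le\sum_{t<K}\eta_t^2<2,\tag{5}$$

and the method uses fewer than $8T$ stochastic gradients. It has no inner maximization and needs no vector transport.

The dual step separates the time scales. For $\|g_t^y\|\le1$, the ratio $\gamma_t/\eta_t$ equals $\sqrt{\|g_t^y\|/\eta_t}$. It exceeds the unknown condition number once the dual gradient is a large enough multiple of $\eta_t$.

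The term $\eta_t^2\delta_t$ learns the noise. It controls the average gradient error, but it would still allow a burst of errors to carry the iterate out of $\Omega$.

The term $\eta_t\chi_t$ guards against such bursts. A bounded number of iterations in which both pairs disagree grossly forces the batch to grow. This guard does not slow the method, because $\mathbb E\chi_t$ is quadratic in the noise modulus even when the variance is infinite.

Several ingredients are borrowed. Gong et al. (2025) combine normalized primal steps with a noise estimate from two independent gradients. Adaptive batch sizes appear in Byrd et al. (2012), and steps proportional to a power of the gradient norm appear in Wilson et al. (2019). Step 2 is a form of the robust selection of Nemirovsky and Yudin (1983).

### 3.2 Convergence analysis

Assumptions 1–4 are in force in this subsection. Proofs are in Appendix B.

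Analyses of gradient descent ascent often use a linear combination of $\Phi$ and $D$ (Yang et al., 2022b). We apply a concave function to $D$ and set

$$V_\eta(z)=\Phi(x)-\Phi^*+16\Lambda^2\sqrt\eta\,\big(D(z)+\eta^2\big)^{3/4}.$$

With this choice the gradient error enters only to the first power, so first moments of the noise suffice. The first lemma is deterministic.

**Lemma 1.** Let $z\in\Omega$ and $0<\eta\le\eta_*$. Let $z^+$ be given by Step 3 with an arbitrary tangent vector $g$, and put $e=\|g-\operatorname{grad}f(z)\|$. Then

$$V_\eta(z^+)\le V_\eta(z)-\tfrac34\eta\|\operatorname{grad}f(z)\|+62\Lambda^3\eta e+97\Lambda^6\eta^2,\tag{6}$$

$$D(z^+)\le\max\{D(z),2/\Lambda\}+5\Lambda^2\sqrt\eta\;\mathbf 1\{e>6s\}.\tag{7}$$

The lemma applies at every iteration before the stopping time

$$\tau=\min\{t:\ t=K,\ \text{or}\ v_t>\eta_*,\ \text{or}\ z_t\notin\Omega\}.$$

We next compare the accumulator with the best fixed batch size.

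**Lemma 2.** $\mathbb E\,v_\tau\le31\rho_T$.

The third lemma takes the place of an assumption on the iterates.

**Lemma 3.** For a numerical constant $C$, we have $\mathbb P(z_\tau\notin\Omega)\le C\Lambda^{28}(\rho_T+B_*^8/T)$.

For the restarted variant, put $\Delta=\Phi(x_0)-\Phi^*$. For the variant without restarts, put $\Delta=\sup\Phi-\Phi^*$. The latter is finite when $\mathcal M_x$ is compact, and Wang et al. (2026) assume it to be finite.

**Theorem 1.** Under Assumptions 1–4, for a numerical constant $C$ and every $T\ge1$,

$$\mathbb E\min\{1,\|\operatorname{grad}f(\hat z)\|\}\le\mathcal E_T:=C(\Delta+\Lambda^{28})\Big(\rho_T+\frac{B_*^8}T\Big).$$

Moreover, $z_0,\dots,z_{K-1}$ all lie in $\Omega$ with probability at least $1-\mathcal E_T$.

The truncation at $1$ is there because the gradient may grow arbitrarily fast away from $\Omega$. If the noise is controlled there too, a validation step in the manner of Ghadimi and Lan (2013) removes the truncation.

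Run Algorithm 1 twice, independently. At $z_0$ and at each of the two outputs, compute a fresh estimate $g$ by Steps 1–2 with batch size $T$. Let $\bar z$ be the candidate with the smallest $\|g\|$. The total cost is below $28T$ stochastic gradients.

**Theorem 2.** Suppose Assumptions 1–3 hold. Suppose Assumption 4 holds with $\Omega$ replaced by a superset that almost surely contains the iterates, for example $\mathcal M$. Define $\omega$, $\rho_T$ and $B_*$ from that set. Then

$$\mathbb E\|\operatorname{grad}f(\bar z)\|^2\le2\max\{1,\|\operatorname{grad}f(z_0)\|^2\}\,\mathcal E_T^2+1296\,\rho_T^2 .$$

**Remark 1.** If $0<r\le1$ and $T\ge N(r)/r^2+B_*^{16}$, then $B_*^8/T\le T^{-1/2}\le\rho_T\le2r$. So $\bar z$ is $\epsilon$-stationary after

$$O\big(\epsilon^{-2}N(c\epsilon)+B_*^{16}\big)$$

stochastic gradients. Here $c>0$ and the hidden constant do not depend on the noise, and $B_*$ does not depend on $\epsilon$.

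Suppose the noise has $p$-th moment at most $\sigma^p$ for some $p\in(1,2]$. By Lemma 4, the first term is then

$$O\Big(\epsilon^{-2}+\sigma^{\frac p{p-1}}\epsilon^{-\frac{3p-2}{p-1}}\Big),$$

with a constant that also depends on $p$. This is $O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ for $p=2$, and $O(\epsilon^{-2})$ for exact gradients. Running the method with $T=1,2,4,\dots$ removes the need to fix a budget and costs a constant factor.

### 3.3 Optimality

The rate (4) is optimal for every noise modulus that decays no faster than $B^{-1/2}$. The proof, in Appendix C, rescales the hard instance of Arjevani et al. (2023), as Zhang et al. (2020) did for $p$-th moments.

**Theorem 3.** There are numerical constants $c_0,c_1>0$ with the following property. Let $\bar\omega\ge0$ be nonincreasing with limit $0$, let $\sqrt B\,\bar\omega(B)$ be nondecreasing, and define $\bar\rho_T$ from $\bar\omega$ by (4). For every randomized algorithm that uses $T$ stochastic gradients, there is a Euclidean instance with $L=c_0$, $\mu=1$, $D(z_0)=0$, $\Phi(x_0)-\Phi^*\le c_0$ and $\omega\le\bar\omega$ on the whole space, on which the output $z$ satisfies

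$$\mathbb E\min\{1,\|\operatorname{grad}f(z)\|\}\ge c_1\min\{1,\bar\rho_T\}.$$

**Remark 2.** Multiplying $T$ by a constant changes $\min\{1,\bar\rho_T\}$ by at most a constant factor. Thus, for $T\ge B_*^{16}$, restarted RABGDA matches up to a constant factor the best algorithm that knows $\bar\omega$.

## 4 Improved convergence analysis of RSAGDA

The geometric lemma behind Lemma 1 also improves the guarantee for the method of Wang et al. (2026). In this section and Appendix D, the iterates and stepsizes are those of RSAGDA. Given $v_0^x,v_0^y,\eta^x,\eta^y>0$ and single-sample gradients $g_t=(g_t^x,g_t^y)$, it sets

$$v_{t+1}^x=v_t^x+\|g_t^x\|^2,\quad v_{t+1}^y=v_t^y+\|g_t^y\|^2,\quad \eta_t=\frac{\eta^x}{\max\{v_{t+1}^x,v_{t+1}^y\}^\alpha},\quad\gamma_t=\frac{\eta^y}{(v_{t+1}^y)^\beta},$$

$$x_{t+1}=\operatorname{Retr}_{x_t}(-\eta_tg_t^x),\qquad y_{t+1}=\operatorname{Retr}_{y_t}(\gamma_tg_t^y).$$

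**Theorem 4.** Suppose Assumptions 1–3 hold. As in Wang et al. (2026), suppose also that $\Phi$ is bounded, that the $g_t$ are unbiased with $\|g_t\|\le G$, and that the iterates remain in $\Omega$. Then, for all $0<\beta<\alpha<1$,

$$\frac1T\sum_{t<T}\mathbb E\|\operatorname{grad}f(z_t)\|^2=O\big(T^{\alpha-1}+T^{-\beta}\big).$$

**Remark 3.** Theorem 2 of Wang et al. (2026) gives this rate only for $2\beta\le\alpha$, which limits it to $O(\epsilon^{-6})$. The choice $\alpha=\frac12+\nu$, $\beta=\frac12-\nu$ now gives $O(\epsilon^{-4/(1-2\nu)})$ for every $\nu\in(0,\frac12)$. In Euclidean space, this removes the second-order assumption from the stochastic guarantee of TiAda.

## 5 Conclusion

RABGDA attains the optimal dependence on the accuracy and on the noise for stochastic minimax problems on complete manifolds. It needs no tuning, and its hypotheses are local enough to hold on spheres and positive definite cones.

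Two questions remain. Our constants are polynomial in $\Lambda$ but large, and we do not claim optimal dependence on the condition number. Also, RABGDA averages samples between updates, and we do not know whether Theorem 1 can be matched by a method that moves after every sample. We have not tested the method numerically.

## Appendix A. Useful lemmas

**Lemma 4.** The modulus $\omega$ is nonincreasing. It tends to $0$ if the noise $\zeta=\operatorname{grad}f(z;\xi)-\operatorname{grad}f(z)$ is uniformly integrable over $\Omega$. If $\mathbb E\|\zeta\|^p\le\sigma^p$ on $\Omega$ with $p\in(1,2]$, then $\omega(B)\le3\sigma B^{-(p-1)/p}$.

*Proof.* A mean of $B+1$ samples is the average of its leave-one-out means, which gives monotonicity. Split $\zeta$ according to whether $\|\zeta\|\le M$, and center both parts. The mean error of $B$ samples is then at most

$$\big(\mathbb E[\|\zeta\|^2\mathbf 1\{\|\zeta\|\le M\}]/B\big)^{1/2}+2\,\mathbb E[\|\zeta\|\mathbf 1\{\|\zeta\|>M\}].$$

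Take $M=B^{1/4}$ for the second claim and $M=\sigma B^{1/p}$ for the third. ∎

The next lemma is a local Riemannian form of facts from Karimi et al. (2016) and Nouiehed et al. (2019).

**Lemma 5.** Suppose Assumptions 1 and 2 hold. Let $z\in\Omega$ and $b=\|\operatorname{grad}_yf(z)\|$. Then

$$\sqrt{D(z)}/\Lambda\le b\le\Lambda\min\{1,\sqrt{D(z)}\}.\tag{8}$$

There is a tangent vector $q=q(z)$ at $x$, measurable in $z$ and with $\|q\|\le\kappa b$, such that for $\|w\|\le\Lambda^{-2}$ and $z^+=\operatorname{Exp}_z(w)$,

$$\Phi(x^+)\le\Phi(x)+\langle\operatorname{grad}_xf(z)+q,w^x\rangle+\tfrac\Lambda2\|w^x\|^2,\tag{9}$$

$$D(z^+)\le D(z)+\langle q,w^x\rangle-\langle\operatorname{grad}_yf(z),w^y\rangle+\tfrac\Lambda2\|w\|^2.\tag{10}$$

*Proof.* Keep $x$ fixed and follow the flow $\dot y=\operatorname{grad}_yf(x,y)$ from $z$. Along it $\dot D=-\|\dot y\|^2$, so it stays in $\Omega$, and $\dot D\le-2\mu D$. While $D>0$,

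$$-\frac d{dt}\sqrt D=\frac{\|\dot y\|^2}{2\sqrt D}\ge\sqrt{\mu/2}\,\|\dot y\|.$$

Where $D=0$ the flow is stationary. Its length is therefore at most $\ell=\sqrt{2D(z)/\mu}\le b/\mu$. By completeness, it exists for all time and converges to a point $y^*$ with $D(x,y^*)=0$. In particular $\operatorname{grad}_yf(x,y^*)=0$. As a pointwise limit of flow maps, $y^*$ is measurable in $z$.

Put $q=\operatorname{grad}_xf(x,y^*)-\operatorname{grad}_xf(z)$. Cut the flow line into pieces of length below $1$, and apply Assumption 2(a) to minimizing geodesics between consecutive endpoints. This gives $\|q\|\le L\ell\le\kappa b$ and $b\le L\ell$. Together with Assumption 2(b) and $D(z)\le R$, the latter proves (8).

Let $x_t=\operatorname{Exp}_x(tw^x)$ for $t\in[0,1]$. Assumption 2(a) gives $\|\operatorname{grad}_yf(x_t,y^*)\|\le L\|w^x\|$. So, whenever $D(x_t,y^*)\le R$, Assumption 2(b) yields

$$D(x_t,y^*)\le\tfrac{\kappa L}2\|w^x\|^2\le\tfrac1{4\Lambda^2}<R .$$

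The function $t\mapsto D(x_t,y^*)$ is continuous and starts at $0$, so this bound holds on all of $[0,1]$. Hence

$$\Phi(x^+)\le f(x^+,y^*)+\tfrac{\kappa L}2\|w^x\|^2\le\Phi(x)+\langle\operatorname{grad}_xf(x,y^*),w^x\rangle+\tfrac{L(1+\kappa)}2\|w^x\|^2,$$

which gives (9). Subtracting $f(z^+)\ge f(z)+\langle\operatorname{grad}f(z),w\rangle-\frac L2\|w\|^2$ from the last display gives (10). ∎

Part (b) of the following lemma uses a classical argument of Hoffmann-Jørgensen (1974).

**Lemma 6.** Suppose Assumption 4 holds. Let $g,\delta,\delta',\chi$ be computed as in Algorithm 1 at $z\in\Omega$ with batch size $B$, and put $e=\|g-\operatorname{grad}f(z)\|$.

(a) $\mathbb E\delta\le2\omega(B)$, $\ \mathbb E\chi\le4\omega(B)^2$, $\ \mathbb Ee\le8\,\mathbb E\delta$, and $\mathbb Ee^2\le54\,\omega(B)^2$.

(b) If $n\ge1$ is an integer, $\lambda>0$ and $\lambda\ge4n\,\omega(nB)$, then $\mathbb E[\delta\mathbf 1\{\delta>\lambda\}]\le4\omega(nB)$.

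(c) $\mathbb P(e>6s)\le24\lceil B_*/B\rceil^2s^{-2}\,\mathbb E\chi$.

*Proof.* Let $e^i=\|g^i-\operatorname{grad}f(z)\|$, and let $r$ be the second largest of $e^1,\dots,e^4$. One of the two pairs has both errors at most $r$, so the selected pair has discrepancy at most $2r$. The selected pair also has a member with error at most $r$. Thus $e\le3r$.

(a) The first two bounds follow from $\delta\le e^1+e^2$, from $\chi\le\delta\delta'$, and from independence. Since $r^2\le\sum_{i<j}e^ie^j$, we have $\mathbb Ee^2\le54(\mathbb Ee^1)^2$. Finally $\mathbb Ee^1\le\omega(B)$, and Jensen's inequality conditionally on $g^1$ gives $\mathbb Ee^1\le\mathbb E\delta$.

(b) Let $X_1,\dots,X_n$ be independent copies of $g^1-g^2$, and let $M=\max_i\|X_i\|$. For fixed vectors and independent random signs, Jensen's inequality gives $\mathbb E\|\sum_i\pm X_i\|\ge M$. The $X_i$ are symmetric, so

$$\mathbb EM\le\mathbb E\Big\|\sum_iX_i\Big\|\le2n\,\omega(nB).$$

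Hence $\mathbb P(M\le\lambda)\ge\frac12$. The events $\{\|X_i\|>\lambda\ge\max_{j\ne i}\|X_j\|\}$ are disjoint, so independence gives $\mathbb EM\ge\frac n2\mathbb E[\delta\mathbf 1\{\delta>\lambda\}]$.

(c) Take $n=\lceil B_*/B\rceil$ further independent copies of $g^1$. Since $\omega(nB)\le s/2$, their average has error at most $s$ with probability at least $\frac12$. If this happens and $e^1>2s$, then one of the copies is farther than $s$ from $g^1$. So $\mathbb P(e^1>2s)\le2n\,\mathbb P(\delta>s)$, and

$$\mathbb P(e>6s)\le6\,\mathbb P(e^1>2s)^2\le24n^2\,\mathbb P(\min\{\delta,\delta'\}>s)\le24n^2s^{-2}\,\mathbb E\chi .\qquad∎$$

**Proof of Proposition 1.** If $\Omega$ is compact, the Hessian of $f$ is bounded within distance $1$ of it, which gives Assumption 2(a). Assumption 3 then follows from Taylor's theorem for small $u$ and from compactness for the remaining $u$.

(a) Strong concavity gives a maximizer $y^*(x)$ and

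$$\tfrac\mu2d(y,y^*(x))^2\le D(x,y)\le\tfrac1{2\mu}\|\operatorname{grad}_yf(x,y)\|^2 .$$

The function $\Phi$ is lower semicontinuous as a supremum of continuous functions. Applying the right inequality at $(x',y^*(x))$ and letting $x'\to x$ shows that it is upper semicontinuous. The left inequality at $y=y_0$ shows that $y^*(x)$ is bounded. The same inequality then shows that $\Omega$ is compact.

In (2), $\log\det Y$ is geodesically linear, $w^\top Y^{-1}w$ is geodesically convex, and $d(Y,I)^2$ is $2$-strongly convex. The function $f$ is smooth because it depends on the data only through their first two moments. On $\Omega$, the sample gradients are bounded by a multiple of $1+\|a\|^2$, so Lemma 4 applies.

(b) Here $\mathcal M$ is compact and $\Phi=\lambda_{\max}(A(\cdot))$ is continuous. In an eigenbasis of $A(x)$, let $d_i=\lambda_{\max}-\lambda_i$. Then $D=\sum_id_iy_i^2$, and on $\Omega$,

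$$\|\operatorname{grad}_yf\|^2=4\Big(\sum_id_i^2y_i^2-D^2\Big)\ge4(\nu-R)D .\qquad∎$$

## Appendix B. Proofs of Theorems 1 and 2

Let $\mathcal F_t$ be generated by the samples drawn before iteration $t$. Then $z_t$, $v_t$, $\eta_t$ and the event $\{t<\tau\}$ are $\mathcal F_t$-measurable, and $\tau\le K\le T$. Write $e_t=\|g_t-\operatorname{grad}f(z_t)\|$.

The sequence $\eta_t$ is nondecreasing, so each *stage* $S_j=\{t<\tau:\eta_t=h_j\}$ is an interval. By Step 5,

$$\eta_t\le v_t<2\eta_t\quad(t<\tau),\qquad\sum_{j:\,S_j\ne\emptyset}h_j\le2v_\tau .\tag{11}$$

**Proof of Lemma 1.** Write $a=\|\operatorname{grad}_xf(z)\|$, $b=\|\operatorname{grad}_yf(z)\|$, $D=D(z)$ and $D^+=D(z^+)$. Let $u$ be the tangent step, so that $\|u^x\|\le\eta$ and $\|u^y\|=\gamma\le\sqrt\eta$. Since $c_R\sqrt{\eta_*}\le\frac14$, Assumption 3 gives $z^+=\operatorname{Exp}_z(w)$ with

$$\|w^x-u^x\|\le\eta/4,\qquad\|w^y-u^y\|\le\gamma/4,\qquad\|w\|\le2\sqrt{\eta_*}\le\Lambda^{-2}.$$

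Also $\langle\operatorname{grad}_xf(z),u^x\rangle\le-\eta\|g^x\|+\eta e\le-\eta a+2\eta e$. Lemma 5 therefore gives

$$\Phi(x^+)-\Phi(x)\le-\tfrac34\eta a+2\eta e+\Lambda\eta b+\Lambda\eta^2,\tag{12}$$

$$D^+-D\le-\langle\operatorname{grad}_yf(z),w^y\rangle+\Lambda(\eta b+\eta^2+\gamma^2).\tag{13}$$

We claim that

$$D^+-D\le-\sqrt{\eta b}\,\Big(\frac b{3\sqrt\Lambda}-4e\Big)+\Lambda\eta(2b+e+\eta).\tag{14}$$

Since $\gamma^2\le\eta(b+e)$, it suffices to bound the inner product in (13), and we may assume $b>0$.

- Suppose $e\le b/2$. The angle between $g^y$ and $\operatorname{grad}_yf(z)$ is at most $\pi/6$, so $\langle\operatorname{grad}_yf(z),w^y\rangle\ge(\frac{\sqrt3}2-\frac14)b\gamma\ge b\gamma/2$. By (8), $\gamma^2\ge\eta\min\{b/2,1\}\ge\eta b/(2\Lambda)$. As $2\sqrt2\le3$, (14) follows.
- Suppose $e>b/2$. Then $\gamma\le\sqrt{3\eta e}$, so the inner product has absolute value at most $\frac54b\gamma\le\frac54\sqrt6\,e\sqrt{\eta b}$. Now (14) follows from $\frac54\sqrt6\,e\le\frac{10}3e\le4e-b/(3\sqrt\Lambda)$.

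Let $U(r)=\frac43\sqrt\eta\,(r+\eta^2)^{3/4}$ and $\theta=U'(D)=\sqrt\eta\,(D+\eta^2)^{-1/4}$. By (8),

$$\theta\le1,\qquad\theta\sqrt b\le\sqrt{\Lambda\eta},\qquad\theta\ge\sqrt{\frac\eta{\Lambda(b+\eta)}} .$$

Note also that $b^{3/2}/\sqrt{b+\eta}\ge b^2/(b+\eta)\ge b-\eta$. Concavity of $U$ and (14) give

$$\begin{aligned}U(D^+)-U(D)\le\theta(D^+-D)&\le-\frac{\eta(b-\eta)}{3\Lambda}+4\sqrt\Lambda\,\eta e+2\Lambda^{3/2}\eta\sqrt{\eta b}+\Lambda\eta(e+\eta)\\&\le-\frac{\eta b}{6\Lambda}+5\Lambda\eta e+8\Lambda^4\eta^2 .\end{aligned}$$

The last step uses $2\Lambda^{3/2}\sqrt{\eta b}\le b/(6\Lambda)+6\Lambda^4\eta$. Multiply by $12\Lambda^2$ and add (12). Since $a+b\ge\|\operatorname{grad}f(z)\|$, this proves (6).

For (7), inequality (13) with $b\le\Lambda$ and $\gamma\le\sqrt\eta$ gives $D^+-D\le5\Lambda^2\sqrt\eta\le1/\Lambda$. This settles the cases $e>6s$ and $D<1/\Lambda$. In the remaining case, (8) gives $b\ge\Lambda^{-3/2}$, while $e\le1/(24\Lambda^2)$. So $4e\le b/(6\sqrt\Lambda)$ and $e,\eta\le b$. Then (14) yields

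$$D^+-D\le\sqrt\eta\,b\Big(4\Lambda\sqrt\eta-\frac{\sqrt b}{6\sqrt\Lambda}\Big)\le\sqrt\eta\,b\Big(\frac1{6\Lambda^2}-\frac1{6\Lambda^{5/4}}\Big)\le0 .\qquad∎$$

**Proof of Lemma 2.** Write $\rho=\rho_T$, and let $B^\circ\le T$ attain the minimum in (4). Then $v_0\le\rho$ and $B^\circ\le T\rho^2$. Moreover $\omega(B)\le\rho$ for all $B\ge B^\circ$.

The times $t<\tau$ with $\eta_t<\rho$ form an initial interval. If it is nonempty, (11) gives $v_{t+1}\le3\rho+\eta_t^2\delta_t$ at its last element. In all cases,

$$v_\tau\le11\rho+\sum_{t<\tau}\eta_t^2\delta_t\mathbf 1\{\eta_t^2\delta_t>8\rho\}+\sum_{t<\tau}(\eta_t^2\delta_t+\eta_t\chi_t)\mathbf 1\{\eta_t\ge\rho\}.$$

For the first sum, apply Lemma 6(b) with $n=\lceil T/B_t\rceil\le2/\eta_t^2$ and $\lambda=8\rho/\eta_t^2$. This is allowed because $\omega(nB_t)\le\rho$. Each term has conditional mean at most $4\rho\eta_t^2$.

In the second sum $B_t\ge B^\circ$. By Lemma 6(a), each term has conditional mean at most $2\rho\eta_t^2+4\rho^2\eta_t\le6\rho\eta_t^2$.

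By (5), $\mathbb Ev_\tau\le11\rho+20\rho$. ∎

**Proof of Lemma 3.** Let $H_j$ be the number of $t\in S_j$ with $e_t>6s$, and put $Y=\sum_j\sqrt{h_j}\,H_j$. All sums over $j$ are restricted to $h_j\le1$. Induction on $t$ with (7) gives

$$D(z_\tau)\le D(z_0)+2/\Lambda+5\Lambda^2Y .$$

A restart preserves the inductive bound, since it resets the gap to $D(z_0)$. As $R\ge D(z_0)+4/\Lambda$, Markov's inequality gives

$$\mathbb P(z_\tau\notin\Omega)\le\mathbb P(5\Lambda^2Y>2/\Lambda)\le(5\Lambda^3/2)^4\,\mathbb EY^4 .\tag{15}$$

During stage $j$ we have $h_j\le v_t<2h_j$, and iteration $t$ adds at least $h_j\chi_t$ to $v_t$. Since $\chi_t\le1$, it follows that $\sum_{t\in S_j}\chi_t\le2$ on every sample path.

Fix $j$, and put

$$n_j=\lceil B_*4^{-j}\rceil,\qquad A_j=48n_j^2/s^2,\qquad P_j=\mathbb P(S_j\ne\emptyset),\qquad J_t=\mathbf 1\{t\in S_j,\ e_t>6s\}.$$

The event $\{t\in S_j\}$ is in $\mathcal F_t$, so Lemma 6(c) gives

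$$\mathbb EH_j\le A_jP_j,\qquad\mathbb E\Big[\sum_{t\ge r}J_t\,\Big|\,\mathcal F_r\Big]\le A_j\quad\text{for every }r .$$

Now $\binom{H_j}m=\sum_{t_1<\dots<t_m}J_{t_1}\cdots J_{t_m}$. Conditioning on $\mathcal F_{t_{m-1}+1}$ and inducting on $m$, we get $\mathbb E\binom{H_j}m\le A_j^mP_j$. The identity $H^4=24\binom H4+36\binom H3+14\binom H2+H$ then gives $\mathbb EH_j^4\le75A_j^4P_j$.

Let $c_j=h_j^{1/3}+2^{-j}$, so that $\sum_jc_j\le7$. Hölder's inequality gives $Y^4\le7^3\sum_jc_j^{-3}h_j^2H_j^4$. Since $c_j^{-3}\le\min\{1/h_j,8^j\}$ and $n_j^8\le2^7(1+B_*^84^{-8j})$,

$$c_j^{-3}h_j^2n_j^8\le2^7\big(h_j+2^{-11j}B_*^8/T\big).$$

By (11) and Lemma 2, $\sum_jP_jh_j\le62\rho_T$. Hence $\mathbb EY^4\le Cs^{-8}(\rho_T+B_*^8/T)$ for a numerical $C$. Substitute this and $s^{-1}=144\Lambda^2$ into (15). ∎

**Proof of Theorem 1.** At the first iterate of a nonempty stage $S_j$, we have $\Phi-\Phi^*\le\Delta$ and $D\le R\le\Lambda$. At that point,

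$$V_{h_j}\le\Delta+16\Lambda^2\sqrt{\eta_*}\cdot2\Lambda\le\Delta+2 .$$

Consecutive iterates of a stage satisfy $z_{t+1}=z_t^+$, and $V_{h_j}\ge0$ on all of $\mathcal M$. Sum (6) over $S_j$, multiply by $h_j$, and sum over $j$. With (5) and (11), this gives

$$\frac34\sum_{t<\tau}\eta_t^2\|\operatorname{grad}f(z_t)\|\le(2\Delta+4+194\Lambda^6)\,v_\tau+62\Lambda^3\sum_{t<\tau}\eta_t^2e_t .$$

By Lemma 6(a) and Step 4,

$$\mathbb E\sum_{t<\tau}\eta_t^2e_t\le8\,\mathbb E\sum_{t<\tau}\eta_t^2\delta_t\le8\,\mathbb Ev_\tau .$$

Lemma 2 now gives $\mathbb E\sum_{t<\tau}\eta_t^2\|\operatorname{grad}f(z_t)\|\le C(\Delta+\Lambda^6)\rho_T$.

By (5), given the run, the index $t$ is output with probability at most $\eta_t^2$. Hence

$$\mathbb E\min\{1,\|\operatorname{grad}f(\hat z)\|\}\le\mathbb E\sum_{t<\tau}\eta_t^2\|\operatorname{grad}f(z_t)\|+\mathbb P(\tau<K).$$

Finally, $\mathbb P(\tau<K)\le\mathbb Ev_\tau/\eta_*+\mathbb P(z_\tau\notin\Omega)$. Lemmas 2 and 3 bound these two terms, which proves both claims. ∎

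**Proof of Theorem 2.** Enlarging $\omega$ only enlarges $\mathcal E_T$, so Theorem 1 still applies. Let $G_0,G_1,G_2$ be the gradient norms at $z_0$ and at the two outputs. Let $\tilde e_0,\tilde e_1,\tilde e_2$ be the errors of the three validation estimates. The selection rule gives

$$\|\operatorname{grad}f(\bar z)\|\le\min_iG_i+2\max_i\tilde e_i .$$

Lemma 6(a) holds on the larger set, so $\mathbb E\max_i\tilde e_i^2\le162\,\omega(T)^2\le162\rho_T^2$. Also

$$\min_iG_i^2\le\min\{G_0,G_1\}\min\{G_0,G_2\}\le\max\{1,G_0^2\}\min\{1,G_1\}\min\{1,G_2\}.$$

The variables $G_1$ and $G_2$ are independent. Take expectations and use Theorem 1 together with $(a+b)^2\le2a^2+2b^2$. ∎

## Appendix C. Proof of Theorem 3

We use the following result of Arjevani et al. (2023, Section 4), taken with failure probability $\frac12$.

*There is a numerical constant $c_0\ge2$ such that, for each integer $k\ge3$ and each $\pi\in(0,1]$, there are a dimension $d$, a random function $F:\mathbb R^d\to\mathbb R$ and an unbiased gradient estimator with these properties:*

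- *$\nabla F$ is $c_0$-Lipschitz, and $F(0)-\inf F\le c_0k$.*
- *The seed of the estimator is one Bernoulli$(\pi)$ bit $\xi$, and its variance is at most $c_0^2(1-\pi)/\pi$.*
- *For every randomized algorithm, with probability at least $\frac12$, we have $\|\nabla F\|\ge\frac12$ at each of the first $(k-2)/(2\pi)$ queries.*

By unbiasedness and the variance bound, the noise has the form $(\xi/\pi-1)w(x)$ with $\|w(x)\|\le c_0$. A mean of $B$ samples therefore has expected error at most $c_0\min\{2,(B\pi)^{-1/2}\}$.

Set

$$r=\min\{1,\bar\rho_T\},\quad n=\lfloor Tr^2/4\rfloor,\quad\pi=\frac1{\max\{n,1\}},\quad\lambda=\frac r{4c_0},\quad k=\lfloor\lambda^{-2}\rfloor .$$

Consider $f(x,y)=\lambda^2F(x/\lambda)-y^2/2$ with $z_0=0$. Use the rescaled estimator in $x$ and the exact derivative in $y$. This instance has $L=c_0$, $\mu=1$, $D(z_0)=0$ and $\Phi(0)-\Phi^*\le c_0$.

If $n=0$ there is no noise. Otherwise $\bar\omega(n)\ge\bar\rho_T-\sqrt{n/T}\ge r/2$, and the two monotonicity conditions on $\bar\omega$ give

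$$\omega(B)\le\tfrac r2\min\{1,\sqrt{n/B}\}\le\bar\omega(n)\min\{1,\sqrt{n/B}\}\le\bar\omega(B).$$

Since $1/\pi\ge Tr^2/8$ and $k-2\ge\lambda^{-2}/2$, we have $(k-2)/(2\pi)\ge c_0^2T/2\ge T+1$. Count the output as query $T+1$. With probability at least $\frac12$, its gradient norm is at least $\lambda/2$. The claim follows with $c_1=1/(16c_0)$ on average over $F$, and hence for some fixed $F$. ∎

## Appendix D. Proof of Theorem 4

Here $C$ denotes constants independent of $T$. Write $a_t=\|\operatorname{grad}_xf(z_t)\|$, $b_t=\|\operatorname{grad}_yf(z_t)\|$, $q_t=q(z_t)$ and $m_t=\max\{v_t^x,v_t^y\}$. Put

$$X=\mathbb E\sum_{t<T}a_t^2,\qquad Z=\mathbb E\sum_{t<T}b_t^2,\qquad Q=T^\alpha+T^{1-\beta}.$$

Let $u_t=(-\eta_tg_t^x,\gamma_tg_t^y)$. Inequalities (9) and (10) hold from $z_t$ to $z_{t+1}$ with $w$ replaced by $u_t$ and $\Lambda$ replaced by a larger constant. To see this, consider the norm of $u_t^x$ for (9) and the norm of $u_t$ for (10). If this norm is at most $1/(2\Lambda^2)$, use Lemma 5, Assumption 3 and the gradient bound. Otherwise use the boundedness of $\Phi$, $D$ and the gradients along the iterates.

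Comparison with an integral gives $\sum_{t<T}\eta_t\|g_t^x\|^2\le CT^{1-\alpha}$ and $\sum_{t<T}\gamma_t\|g_t^y\|^2\le CT^{1-\beta}$. Both stepsizes are nonincreasing, so summation by parts gives

$$\sum_{t<T}\frac{\Phi(x_t)-\Phi(x_{t+1})}{\eta_t}\le CT^\alpha,\qquad\sum_{t<T}\frac{D(z_t)-D(z_{t+1})}{\gamma_t}\le CT^\beta .$$

All four bounds are at most $CQ$.

Divide the primal inequality by $\eta_t$, sum, and take expectations. We get $\mathbb E\sum_{t<T}(a_t^2-\kappa a_tb_t)\le CQ$, and hence

$$X\le\kappa^2Z+CQ .\tag{16}$$

Define $\eta_{-1}$ and $\gamma_{-1}$ by the same formulas as $\eta_t$ and $\gamma_t$, and let $\lambda_t=\eta_t/\gamma_t$. Then $\lambda_t\le(\eta^x/\eta^y)\,m_{t+1}^{\beta-\alpha}\le C$. Dividing the dual inequality by $\gamma_t$ and summing gives

$$Z\le CQ-\mathbb E\sum_{t<T}\lambda_t\langle q_t,g_t^x\rangle .$$

For $t<T$,

$$|\lambda_t-\lambda_{t-1}|\le\frac{\eta_{t-1}-\eta_t}{\gamma_{T-1}}+\eta_{-1}\Big(\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\Big),$$

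and these differences sum to at most $CT^\beta$. The inner products are bounded, so we may replace $\lambda_t$ by $\lambda_{t-1}$, which is known before $g_t$ is drawn. Thus

$$Z\le CQ+\kappa\,\mathbb E\sum_{t<T}\lambda_{t-1}a_tb_t .$$

Since $\beta<\alpha$, there is a constant $M$ such that $m_t>M$ implies $\lambda_{t-1}\le1/(2\kappa^2)$. At such times,

$$\kappa\lambda_{t-1}a_tb_t\le\frac{a_t^2}{4\kappa^2}+\frac{b_t^2}4 .$$

The times with $m_t\le M$ form an initial interval, on which $\sum\|g_t\|^2\le2M+G^2$. The event $\{m_t\le M\}$ is known before $g_t$ is drawn, so Jensen's inequality gives $\mathbb E\sum_t(a_t^2+b_t^2)\mathbf 1\{m_t\le M\}\le C$. With (16),

$$Z\le CQ+\frac X{4\kappa^2}+\frac Z4\le CQ+\frac Z2 .$$

Therefore $X+Z\le CQ$, and dividing by $T$ completes the proof. ∎
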